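\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\coker}{coker}

\title{Which Part of the Data Gets the Credit?\\ Sharp Stability of Shapley Values for Persistent Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
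LandscapeSHAP divides the prediction of a model trained on persistence landscapes among the points of a persistence diagram. Its author asked whether the prediction can be divided among regions of the point cloud itself, in a way that is stable, fair and computable. We show that it can, and we find the exact exponent of stability.

Once a subcloud is valued by the model's prediction on it, fairness forces the Shapley value. Suppose that every ball of radius $r$ holds at least a fraction $\min(1,ar^d)$ of the data. We prove that a perturbation of size $\eps$ changes the whole vector of Shapley values by $O(\eps^{2/(d+2)})$ in the $1$-norm, up to a logarithm, however many points there are. This holds for every Lipschitz model on discretized landscapes of degree $0$ or $1$, and in all degrees for Lipschitz models that ignore short bars. For Vietoris--Rips filtrations the exponent is optimal for every $d$ and every positive degree. The credit of a growing sample converges to a signed measure on the sampled space, and it can be estimated at a cost independent of the size of the cloud. The restriction on short bars cannot be dropped: in degree $6$ and for every $d>2$, a single landscape coordinate can produce unbounded credit. Our main tool is a new stability theorem, which bounds the total distance travelled by the long bars while points are inserted one at a time.
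\end{abstract}

\section{Introduction}

Persistent homology summarizes a point cloud by a persistence diagram, and the persistence landscape \cite{Bub} turns the diagram into a vector on which a model can be trained. Both steps are stable. A user of such a model also wants to know which part of the data caused a prediction, and here stability is usually lost. The simplices and cycles that represent a bar can jump across the cloud under an arbitrarily small perturbation. Bendich, Bubenik and Wagner call this the fundamental conundrum of topological data analysis (TDA) \cite{BBW}.

Mili\'cevi\'c \cite{Mil} recently brought cooperative game theory to the explanation of these models. His method, LandscapeSHAP, treats the bars as players and gives each its Shapley value. It stops at the diagram. The second question in \cite[Section 8]{Mil} asks for an axiomatic allocation to regions of the point cloud that is stable, fair and computable.

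The natural candidate takes the data points as players and values a coalition by the prediction on that subcloud. The difficulty is stability. If the data move by $\eps$, the argument of \cite{Mil} shows that each of the $N$ Shapley values moves by $O(\eps)$. For a region this gives $O(N\eps)$, which says nothing about a large cloud. It is not even clear that the credit of a region stays bounded as $N$ grows, because one region can keep creating classes that another keeps destroying. We show that this can really happen, and that for the usual models it does not.

\subsection*{Our contributions}

Let $\varphi_i$ be the Shapley value of the $i$-th data point in this game, for the Vietoris--Rips filtration. A cloud, or a compact metric probability space, is \emph{$(a,d)$-standard} if every closed ball of radius $r$ centered in it has mass at least $\min(1,ar^d)$. The \emph{admissible} models (Definition~\ref{def:adm}) include all Lipschitz functions of discretized landscapes in degrees $0$ and $1$. They also include all Lipschitz functions of a diagram, in any degree, that ignore bars below a fixed length. Two clouds are \emph{$\eps$-close} if corresponding distances differ by at most $\eps$.

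\begin{Theorem}[Theorems~\ref{thm:stab} and~\ref{thm:sharp}]
Let $f$ be admissible and $0<\eps\le 1/2$. Any two $\eps$-close $(a,d)$-standard clouds satisfy
\[\sum_{i=1}^N|\varphi_i-\varphi_i'|\le C\big(\eps^2\log(1/\eps)\big)^{1/(d+2)},\]
where $C$ depends only on $a$, $d$ and $f$. For every $d>0$ and every degree $p\ge1$, one fixed admissible model attains this bound up to a power of $\log(1/\eps)$.
\end{Theorem}

The allocation also survives resampling. It therefore describes the space that the data come from.

\begin{Theorem}[Theorems~\ref{thm:limit} and~\ref{thm:alg}]
For admissible $f$, every standard space $(X,\mu)$ carries a signed measure $\Phi=\psi\mu$ such that an i.i.d.\ sample $x_1,\dots,x_N$ satisfies
\[\E\sum_{i=1}^N\Big|\varphi_i-\frac{\psi(x_i)}N\Big|\le C\Big(\frac{\log N}{\sqrt N}\Big)^{1/(d+1)}.\]
The credit of a region of a standard space or cloud can be estimated within $\eps$ from $\eps^{-O(1)}$ random points.
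\end{Theorem}

These results do not follow from the bottleneck stability of diagrams. That property suffices only below dimension two.

\begin{Theorem}[Proposition~\ref{prop:low} and Theorem~\ref{thm:fail}]
For $d<2$, the credit of every Lipschitz model is stable with exponent $1-d/2$, and this exponent is optimal. For $d>2$ and each degree $p\ge6$, one fixed landscape coordinate has $\sum_i|\varphi_i-\varphi'_i|\to\infty$ along $\eps$-close $(a,d)$-standard clouds with $a$ fixed and $\eps\to0$.
\end{Theorem}

What replaces bottleneck stability is the following statement. The classical theorem bounds the distance between the two ends of a path of diagrams. For nested clouds we bound the length of the path.

\begin{Theorem}[Theorem~\ref{thm:bv}]
Let $g$ be a $1$-Lipschitz function of the degree $p$ diagram that ignores bars of length at most $\delta$. Let $S_0\subset\dots\subset S_n$ be nonempty finite subsets of a space covered by $\nu$ sets of diameter at most $\delta/6$. Then
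\[\sum_{j=1}^n|g(S_j)-g(S_{j-1})|\le 6\nu^{p+2}\,d_H(S_0,S_n).\]
\end{Theorem}

All upper bounds also hold for \v Cech and alpha filtrations (Remark~\ref{rem:cech}). The two lower bounds above use non-Euclidean metrics and coefficients in $\F$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:games} bounds the variation of the game, and Section~\ref{sec:credit} deduces stability, convergence and computability. Section~\ref{sec:lip} treats general Lipschitz models. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} lists open questions.

\subsection*{Related works}

\paragraph{Localizing persistent homology.} The methods of \cite{BBW} and the persistence heatmaps of Bubenik, Wagner and Yadav \cite{BWY} stabilize critical simplices or representative cycles by averaging over perturbations. They require a choice of representatives and of a smoothing kernel. Our allocation requires neither, and it satisfies all four fairness axioms.

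\paragraph{Shapley values in topology.} Zhang, Wang, Liu and Giles \cite{ZWLG} already used data points as players. They average the absolute change of a Betti number at one scale, which gives up linearity and efficiency. TopoSHAP \cite{PM} uses the cells of the input complex of a neural network as players. We know of no earlier bound for a persistence game that controls all players together, uniformly in their number.

\paragraph{Population limits in data valuation.} The partial sums of our series for $\psi$ are rescaled distributional Shapley values of Ghorbani, Kim and Zou \cite{GKZ}. Their stability bounds are uniform in the sample size only if the worst-case effect of one point decays quickly with that size. For persistent homology it does not decay. Liu, Lee, Zhang and Tang \cite{LLZT} obtain a limiting Shapley density for games that are differentiable functions of a vector measure. Our games depend only on the support of a coalition and fall outside that theory. Truncating sampled orderings, as our algorithm does, is due to Ghorbani and Zou \cite{GZ}.

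\paragraph{Matchings and bounded variation.} Games of bounded variation are the setting of Aumann and Shapley \cite{AS}. Bauer and Lesnick \cite{BL} showed that a morphism of persistence modules induces a matching that moves bars to the left. Theorem~\ref{thm:chain} adds a bound on the total motion along a chain of any length. Counting long bars by means of a partition into small cells appears in \cite{EKK}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Shapley values}

A game is a real function $v$ on the subsets of $\{1,\dots,N\}$ with $v(\varnothing)=0$. Let the players arrive in uniformly random order. The \emph{Shapley value} $\varphi_i(v)$ is the expected jump of $v$ when $i$ arrives. It is the only rule on games that satisfies the efficiency, symmetry, linearity and null player axioms \cite{Sha}. Following \cite{Mil}, we call such a rule \emph{fair}.

\subsection{Persistent homology}

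For a finite subset $S$ of a metric space $(X,\rho)$, the complex $\VR_r(S)$ consists of the subsets of diameter at most $r$. We use reduced homology over a field. The module $r\mapsto H_p(\VR_r(S))$ is a finite sum of interval modules on bounded intervals $[b,d)$, called bars. Every module below has this form. The bars make up the diagram $D_p(S)$.

We write $d_B$ and $d_H$ for the bottleneck and Hausdorff distances. The stability theorem \cite{CSO} states that
\begin{equation}\label{eq:stab}
d_B(D_p(S),D_p(S'))\le\eps\quad\text{if $S$ and $S'$ are $\eps$-close}.
\end{equation}
Here $S$ and $S'$ are lists, with repetitions allowed. In particular $d_B\le2d_H$ for subsets of one space.

The landscape coordinate $\lambda(k,m)$ is the $k$-th largest of the numbers $\min(m-b,d-m)_+$ over the bars, or $0$ if there are fewer than $k$ bars. It is $1$-Lipschitz for $d_B$. When positive, it is the supremum of the $\theta\ge0$ for which the structure map from scale $m-\theta$ to scale $m+\theta$ has rank at least $k$ \cite{Bub}.

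\subsection{Standard spaces}

A \emph{cloud} is a list of $N$ points, possibly with repetitions, each of mass $1/N$. Examples of standard spaces are compact $d$-dimensional Riemannian manifolds with a density bounded below, and regular grids in $[0,1]^d$, with $a$ independent of the mesh. The letters $C,c$ denote positive constants that depend only on $a$, $d$ and the model.

Given an $(a,d)$-standard space $(X,\rho,\mu)$, let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$, and put
\[X_j=\{x_1,\dots,x_j\},\qquad \eta_j=\big(\log(j+1)/j\big)^{1/d}.\]
The following is well known; see \cite{CGLM}.

\begin{lemma}\label{lem:std}
The diameter of $X$ is at most $a^{-1/d}$. For each $r>0$, the space $X$ is covered by at most $\max(1,2^d/(ar^d))$ balls of radius $r$. Moreover $\E\,d_H(X_j,X)^2\le C\eta_j^2$.
\end{lemma}

\begin{proof}
A closed ball of radius $a^{-1/d}$ has full mass, and $\mu$ has full support. This bounds the diameter. Take a maximal set with pairwise distances greater than $r$. The balls of radius $r/2$ about its points are disjoint, and those of radius $r$ cover $X$. If $X_j$ meets all of the latter, then $d_H(X_j,X)\le 2r$. Hence
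\[\Pr(d_H(X_j,X)>2r)\le 2^d(ar^d)^{-1}e^{-jar^d}.\]
For $ar^d=(1+2/d)\log(j+1)/j$ the right side is at most $Cj^{-2/d}$.
\end{proof}

\section{Point clouds as cooperative games}\label{sec:games}

\subsection{Coalitions and admissible models}

A \emph{model} $f$ is a function of the diagrams in finitely many degrees. We write $f(S)$ for its value on the diagrams of $S$, and study the game
\[v(S)=f(S)-f(\varnothing).\]
The model is \emph{$L$-Lipschitz} if it is so for the maximum of the bottleneck distances in those degrees.

\begin{definition}\label{def:adm}
A \emph{feature} is a $1$-Lipschitz function $g$ on finite diagrams, applied in one degree. It has \emph{cutoff} $\delta>0$ if it depends only on the bars longer than $\delta$. A model is \emph{admissible} if it is a Lipschitz function of finitely many features, each of which either has a cutoff or is a landscape coordinate in degree $0$ or $1$.
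\end{definition}

Linear models, decision functions of Gaussian kernel machines and ReLU networks on discretized landscapes of degree $0$ or $1$ are admissible. So are the same models in any degree, applied to the coordinates $(\lambda(k,m)-\delta/2)_+$, which have cutoff $\delta$. Deleting short bars outright is discontinuous and is not covered.

\subsection{Monotonicity}

We first show that long bars move in one direction along a chain of modules, and that their total displacement is small. For a module $M$, put $M[\eps](r)=M(r+\eps)$.

\begin{theorem}\label{thm:chain}
Let $M_0\to M_1\to\dots\to M_n\to M_0[\eps]$ be morphisms such that each composite
\[M_j\to M_n\to M_0[\eps]\to M_j[\eps]\]
is the structure map. Let $\delta>\eps$, and let $B$ be the number of bars of $M_n$ longer than $\delta-\eps$. Then there are real numbers $b_i^j,d_i^j$, for $1\le i\le B$ and $0\le j\le n$, with these properties.
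\begin{enumerate}
\item[(a)] The bars of $M_j$ longer than $\delta$ are exactly the $[b_i^j,d_i^j)$ with $d_i^j-b_i^j>\delta$, with multiplicity.
\item[(b)] Both $b_i^j$ and $d_i^j$ are nonincreasing in $j$.
\item[(c)] $\sum_i(b_i^0-b_i^n)\le\eps B$ and $\sum_i(d_i^0-d_i^n)\le\eps B$.
\end{enumerate}
Consequently $\sum_j|g(M_j)-g(M_{j-1})|\le2\eps B$ for every feature $g$ with cutoff $\delta$.
\end{theorem}

\begin{proof}
Write $M_n=P\oplus P'$, where $P$ collects the bars longer than $\delta-\eps$. Let $V$ have a basis indexed by the bars of $P$. Let $G_r$ be spanned by those born by time $r$, and $R_r$ by those dead by time $r$. Then $P(r)=G_r/R_r$. Consider
\[\alpha_j:M_j\to M_n\to P,\qquad \beta_j:P\to M_n\to M_0[\eps]\to M_j[\eps].\]
Let $U^j_s\subset G_s$ be the preimage of the image of $\alpha_j:M_j(s)\to P(s)$. Let $W^j_t\subset G_{t-\eps}$ be the preimage of the kernel of $\beta_j:P(t-\eps)\to M_j(t)$. These subspaces are increasing and right-continuous in $s$ and $t$. They also increase with $j$, since $\alpha_j$ factors through $\alpha_{j+1}$ and $\beta_{j+1}$ factors through $\beta_j$. The composite of $\beta_j$ and $\alpha_j[\eps]$ is the structure map $P\to P[\eps]$. Therefore
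\begin{equation}\label{eq:sandwich}
G_{s-\eps}\subset U_s^j\subset G_s,\qquad R_{t-\eps}\subset W^j_t\subset R_t.
\end{equation}

Any two chains of subspaces of a finite-dimensional space have a common adapted basis. So there are a basis $e^j_1,\dots,e^j_B$ of $V$ and numbers $b_i^j,d_i^j$ with
\[U^j_s=\operatorname{span}\{e^j_i: b^j_i\le s\},\qquad W^j_t=\operatorname{span}\{e^j_i:d^j_i\le t\}.\]

Let $t\ge s+\delta$. The map $M_j(s)\to M_j(t)$ factors as $M_j(s)\to M_n(s)\to M_n(t-\eps)\to M_j(t)$, and the middle map vanishes on $P'$. Its image is thus the image of $U^j_s$ under the map $G_{t-\eps}\to M_j(t)$, whose kernel is $W^j_t$. Its rank is
\[\dim U^j_s-\dim(U^j_s\cap W^j_t)=\#\{i: b^j_i\le s,\ d^j_i>t\}.\]
The multiplicity of a bar longer than $\delta$ is an alternating sum of four such ranks. This proves (a).

Next, $e^j_i$ lies in $U^{j+1}_s\cap W^{j+1}_t$ for $s=b^j_i$ and $t=d^j_i$. It is therefore a combination of those $e^{j+1}_l$ with $b^{j+1}_l\le b^j_i$ and $d^{j+1}_l\le d^j_i$. The determinant of the change of basis is nonzero, so some permutation meets only nonzero entries. Relabelling by these permutations, for $j=0,1,\dots$ in turn, gives (b).

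By \eqref{eq:sandwich},
\[\sum_i(b^0_i-b^n_i)=\int(\dim U^n_s-\dim U^0_s)\,ds\le\int(\dim G_s-\dim G_{s-\eps})\,ds=\eps B.\]
The same computation with $W$ and $R$ completes (c).

Finally, let $E_j$ be the diagram of the pairs $(b^j_i,d^j_i)$ above the diagonal. By (a), $g(M_j)=g(E_j)$. Match pairs with equal index, and send a pair to the diagonal if its partner is not above the diagonal. This gives
\[d_B(E_{j-1},E_j)\le\sum_i(b^{j-1}_i-b^j_i)+\sum_i(d^{j-1}_i-d^j_i).\]
Sum over $j$ and use (c).
\end{proof}

\subsection{Bounded variation}

\begin{theorem}\label{thm:bv}
Let $g$ be a feature in degree $p$ with cutoff $\delta$. Suppose that $X$ is covered by $\nu$ cells of diameter at most $\delta/6$. For all nonempty finite sets $S_0\subset\dots\subset S_n\subset X$,
\[\sum_{j=1}^n|g(S_j)-g(S_{j-1})|\le 6\nu^{p+2}\,d_H(S_0,S_n).\]
\end{theorem}

\begin{proof}
Put $H=d_H(S_0,S_n)$. Cut the chain into at most $\nu$ blocks, on each of which the set of occupied cells is constant. A step from one block to the next contributes at most $2H$.

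Let $S\subset\dots\subset S'$ be a block, and let $\eps=2d_H(S,S')\le\min(\delta/3,2H)$. Let $\gamma:S'\to S$ send each point to a nearest point. For any $\sigma\subset S'$, the diameter of $\sigma\cup\gamma(\sigma)$ exceeds that of $\sigma$ by at most $\eps$. So $\gamma$ maps $\VR_r(S')$ to $\VR_{r+\eps}(S)$. For each $S_j$ in the block, the resulting map $\VR_r(S_j)\to\VR_{r+\eps}(S_j)$ is contiguous to the inclusion. Theorem~\ref{thm:chain} applies, and the block contributes at most $4HB$, where $B$ counts the bars of $S'$ longer than $2\delta/3$.

Choose $Y\subset S'$ by taking one point from each occupied cell. Then $d_B(D_p(Y),D_p(S'))\le\delta/3$, so each of these bars is matched to a bar of $Y$. Hence $B$ is at most the number of $p$-simplices on $Y$, which is at most $\nu^{p+1}$. The total is at most $\nu(2H+4H\nu^{p+1})$.
\end{proof}

\subsection{Short bars in degrees zero and one}

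In low degrees no cutoff is needed, because a few points certify that a landscape value is large.

\begin{lemma}\label{lem:cert}
Let $p\in\{0,1\}$, $m>0$ and $u=\min(\lambda(k,m),m/2)$. Suppose that $X$ is covered by $\nu$ cells of diameter at most $m/2$. Every finite $S\subset X$ has a subset $Y$ of at most $3k\nu$ points such that $u(S')\ge u(S)$ whenever $Y\subset S'\subset S$.
\end{lemma}

\begin{proof}
Assume $u(S)>0$. For all $\theta$ slightly below $u(S)$, the complexes $\VR_{m\pm\theta}(S)$ do not depend on $\theta$, and the map between their homology groups has rank at least $k$. The cycles of $\VR_{m-\theta}(S)$ are spanned by differences of two vertices if $p=0$, and by chordless cycles of its graph if $p=1$. Each cell is a clique, because $m-\theta>m/2$. A chordless cycle therefore has at most $3\nu$ vertices.

Choose $k$ of these generators that are independent in $H_p(\VR_{m+\theta}(S))$, and let $Y$ be their vertex set. If $Y\subset S'\subset S$, they are cycles in $\VR_{m-\theta}(S')$. They are independent in $H_p(\VR_{m+\theta}(S'))$, since their images in $H_p(\VR_{m+\theta}(S))$ are. So $u(S')\ge\theta$. Let $\theta$ increase to $u(S)$.
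\end{proof}

We can now bound the total effect of all late arrivals. Put $\xi_j=v(X_j)-v(X_{j-1})$, and note that $\xi_1=0$.

\begin{theorem}\label{thm:tail}
Let $f$ be admissible and let $X$ be $(a,d)$-standard. For every $q\ge1$,
\[\sum_{j>q}\E|\xi_j|\le C\eta_q.\]
\end{theorem}

\begin{proof}
It suffices to treat one feature. If it has a cutoff, apply Theorem~\ref{thm:bv} to $X_q\subset X_{q+1}\subset\cdots$ and use Lemma~\ref{lem:std}. Otherwise it is a coordinate $\lambda(k,m)$ in degree $0$ or $1$, which vanishes unless $m>0$. Write it as $(\lambda(k,m)-m/2)_++u$. The first term has cutoff $m$, so only $u$ remains.

We use backwards analysis \cite{Sei}. Let $j\ge2$, and let $X_j^{(i)}$ omit the $i$-th draw. By exchangeability,
\[\E\big(u(X_j)-u(X_{j-1})\big)_+=\frac1j\,\E\sum_{i=1}^j\big(u(X_j)-u(X_j^{(i)})\big)_+.\]
By Lemma~\ref{lem:cert}, at most $3k\nu\le C$ terms are nonzero. Each is at most $2d_H(X_j^{(i)},X)$. Every $X_j^{(i)}$ contains either the first $\lfloor j/2\rfloor$ draws or the next $\lfloor j/2\rfloor$. By Lemma~\ref{lem:std}, the expectation is therefore at most $C\eta_j/j$. Now use $|y|=2y_+-y$ and telescope:
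\[\sum_{j>q}\E|u(X_j)-u(X_{j-1})|\le C\sum_{j>q}\frac{\eta_j}j+2\,\E\,d_H(X_q,X)\le C\eta_q.\qedhere\]
\end{proof}

\section{Credit allocation to regions}\label{sec:credit}

In this section $f$ is admissible, with Lipschitz constant $L$, and all spaces are $(a,d)$-standard.

\subsection{The credit measure}

\begin{definition}
Let $\Delta_j(x)=\E[v(X_{j-1}\cup\{x\})-v(X_{j-1})]$. The \emph{credit density} and the \emph{credit measure} are
\[\psi=\sum_{j\ge1}\Delta_j,\qquad \Phi(A)=\int_A\psi\,d\mu.\]
\end{definition}

Since $\Delta_j(x_j)=\E[\xi_j\mid x_j]$, Theorem~\ref{thm:tail} gives
\begin{equation}\label{eq:tail}
\sum_{j>q}\|\Delta_j\|_{L^1(\mu)}\le C\eta_q.
\end{equation}
So $\Phi$ is a signed measure of total variation at most $C$. Its total mass is $\lim_j\E\,v(X_j)$, the value of the whole space.

For a cloud we have $\psi=N\varphi_i$ at the $i$-th point. Indeed, when indices are drawn with replacement, their first appearances form a uniformly random order, and a repeated index contributes nothing.

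\subsection{Stability}

The early terms of the series are controlled by a standard projection inequality.

\begin{lemma}\label{lem:sqrt}
Let $z_1,z_2,\dots$ be i.i.d.\ with law $\pi$, and let $Z_j=\{z_1,\dots,z_j\}$. For a bounded measurable set function $w$, put $\Delta^w_j(z)=\E[w(Z_{j-1}\cup\{z\})-w(Z_{j-1})]$. Then
\[\Big\|\Delta^w_j-\int\Delta^w_j\,d\pi\Big\|_{L^2(\pi)}^2\le\frac{\Var w(Z_j)}j.\]
\end{lemma}

\begin{proof}
Call the centered function $\gamma$. For $i\le j$ we have $\gamma(z_i)=\E[w(Z_j)\mid z_i]-\E\,w(Z_j)$. By the Cauchy--Schwarz inequality,
\[j\|\gamma\|_2^2=\Cov\Big(w(Z_j),\sum_{i\le j}\gamma(z_i)\Big)\le\sqrt{j\Var w(Z_j)}\,\|\gamma\|_2.\qedhere\]
\end{proof}

An \emph{$\eps$-coupling} of $(X,\rho,\mu)$ and $(X',\rho',\mu')$ is a coupling $\pi$ of the measures such that $|\rho(x,y)-\rho'(x',y')|\le\eps$ for all $(x,x')$ and $(y,y')$ in its support.

\begin{theorem}\label{thm:stab}
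For $0<\eps\le1/2$, every $\eps$-coupling satisfies
\[\int|\psi(x)-\psi'(x')|\,d\pi\le C\big(\eps^2\log(1/\eps)\big)^{1/(d+2)}.\]
For two $\eps$-close clouds coupled by their indices, the left side is $\sum_i|\varphi_i-\varphi'_i|$.
\end{theorem}

\begin{proof}
For a finite set $Z$ in the support of $\pi$, let $w(Z)$ be the value of its projection to $X$ minus the value of its projection to $X'$. Then $|w|\le L\eps$ by \eqref{eq:stab}, and $\Delta^w_j(x,x')=\Delta_j(x)-\Delta'_j(x')$. The means of $\Delta_1^w,\dots,\Delta_q^w$ telescope to $\E\,w(Z_q)$. Lemma~\ref{lem:sqrt} gives
\begin{equation}\label{eq:head}
\Big\|\sum_{j\le q}\Delta^w_j\Big\|_{L^1(\pi)}\le L\eps+\sum_{j\le q}\frac{L\eps}{\sqrt j}\le3L\eps\sqrt q.
\end{equation}
Together with \eqref{eq:tail} for both spaces, this bounds the integral by $3L\eps\sqrt q+C\eta_q$. Take $q=\lceil(\eps^{-d}\log(1/\eps))^{2/(d+2)}\rceil$.
\end{proof}

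\subsection{Uniqueness and rate of convergence}

\begin{theorem}\label{thm:limit}
Let $\varphi_1,\dots,\varphi_N$ be the Shapley values of an i.i.d.\ sample $x_1,\dots,x_N$, with $N\ge2$. Then
\[\E\sum_{i=1}^N\Big|\varphi_i-\frac{\psi(x_i)}N\Big|\le C\Big(\frac{\log N}{\sqrt N}\Big)^{1/(d+1)}.\]
Hence $\sum_{i:\,x_i\in A}\varphi_i\to\Phi(A)$ in mean for every Borel set $A$.
\end{theorem}

\begin{proof}
The left side equals $\E|N\varphi_1-\psi(x_1)|$. We have $N\varphi_1=\sum_{j\le N}U_j$, where $U_j$ averages the marginal contribution of $x_1$ over all sets of $j-1$ other indices. In particular $\E|U_j|\le\E|\xi_j|$.

Given $x_1$, the variable $U_j$ is a U-statistic of order $j-1$ in $N-1$ observations, with mean $\Delta_j(x_1)$. Its variance is at most $(j-1)/(N-1)$ times that of its kernel \cite{Hoe}. As $|\xi_j|\le C$, we obtain
\[\E|U_j-\Delta_j(x_1)|\le C\big(j\,\E|\xi_j|/N\big)^{1/2}.\]
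By Cauchy--Schwarz and Theorem~\ref{thm:tail}, the terms with $j\le q$ sum to at most $Cq/\sqrt N$. The terms with $j>q$ in the two series sum to at most $C\eta_q$. Take $q=\lceil(N^{d/2}\log N)^{1/(d+1)}\rceil$. The last claim follows from the law of large numbers for $\psi\mathbf 1_A$.
\end{proof}

Thus the fairness axioms on finite samples determine $\Phi$. It is the only measure to which fair allocations of this game can converge.

\subsection{Computation}

\begin{algorithm}[H]
\caption{Credit measure from small subsamples}
\textbf{Input:} a sampler for $\mu$, a model $f$, integers $q$ and $n$.\\
\textbf{Output:} a signed measure $\hat\Phi$.
\begin{algorithmic}[1]
\State Set $\hat\Phi\gets0$.
\For{each of $n$ independent runs}
\State Draw $x_1,\dots,x_q$ from $\mu$.
\State For $j=1,\dots,q$, add mass $(f(X_j)-f(X_{j-1}))/n$ to $\hat\Phi$ at $x_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

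\begin{theorem}\label{thm:alg}
Let $\eps,\kappa\in(0,1/2]$. Take $q=\lceil C\eps^{-d}\log(1/\eps)\rceil$ and $n=\lceil Cq^2\eps^{-2}\log(1/\kappa)\rceil$. For each Borel set $A$, we have $|\hat\Phi(A)-\Phi(A)|\le\eps$ with probability at least $1-\kappa$.
\end{theorem}

\begin{proof}
The bias is at most $C\eta_q$ by \eqref{eq:tail}. The estimate is a mean of $n$ independent variables bounded by $Cq$, so Hoeffding's inequality applies.
\end{proof}

Only diagrams of at most $q$ points are computed. Neither $q$ nor $n$ depends on the size of the cloud.

\begin{remark}\label{rem:cech}
For Euclidean data, index the \v Cech filtration by the diameter of the balls. Its graph is then the Vietoris--Rips graph. Inequality \eqref{eq:stab} holds when points move by at most $\eps/2$, and the contiguity in Theorem~\ref{thm:bv} holds with the same shift. We used no other special property of the filtration. So all upper bounds in this paper hold for \v Cech and alpha diagrams, for couplings that move points by at most $\eps/2$.
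\end{remark}

\section{General Lipschitz models}\label{sec:lip}

\begin{proposition}\label{prop:low}
Let $d<2$ and let $f$ be any Lipschitz model. On an $(a,d)$-standard space the series for $\psi$ converges in $L^2(\mu)$. Every $\eps$-coupling of two such spaces, with $0<\eps\le1/2$, satisfies
\[\int|\psi(x)-\psi'(x')|\,d\pi\le C\eps^{1-d/2}\sqrt{\log(1/\eps)}.\]
\end{proposition}

\begin{proof}
Comparing $X_j$ with an independent copy gives $\Var v(X_j)\le C\eta_j^2$. Also $|\E\,v(X_{q'})-\E\,v(X_q)|\le C\eta_q$ for $q'>q$. By Lemma~\ref{lem:sqrt} and $d<2$,
\[\Big\|\sum_{q<j\le q'}\Delta_j\Big\|_2\le C\eta_q+C\sum_{j>q}\frac{\eta_j}{\sqrt j}\le C\sqrt q\,\eta_q.\]
This proves convergence. Add \eqref{eq:head}, which used only the Lipschitz property, and take $q=\lceil\eps^{-d}\log(1/\eps)\rceil$.
\end{proof}

Already in the Euclidean plane, the Lipschitz constant alone gives no modulus of continuity.

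\begin{example}
Take a square grid with $2n$ sites and spacing $10h$, where $h=n^{-1/2}$. Put a pair of points at each site. Let $n$ of the pairs have length $h$, and the others length $2h$. The cloud is $(a,2)$-standard for an absolute constant $a$.

The degree $0$ diagram of a coalition has $\alpha$ bars $[0,h)$ and $\beta$ bars $[0,2h)$, where $\alpha$ and $\beta$ count its complete pairs of each kind. All other bars are longer than $5h$. Diagrams with different $(\alpha,\beta)$ are at distance at least $h/2$. So $h\mathbf 1_{\{\alpha>\beta\}}$ extends to a $2$-Lipschitz model.

The pairs are completed in uniformly random order, so $\alpha-\beta$ is a simple random bridge. The short pairs earn $h$ at each step from $0$ to $1$. Their credit is
\[\frac h2\binom{2n}n^{-1}\sum_{j=0}^{n-1}\binom{2j}j\binom{2n-2j}{n-j}=\frac h2\left(4^n\binom{2n}n^{-1}-1\right)\longrightarrow\frac{\sqrt\pi}2.\]
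By efficiency the long pairs earn the opposite amount. Exchanging the two lengths moves each point by at most $h$ and reverses both signs.
\end{example}

\section{Lower bounds}\label{sec:lower}

The model in the last example changes with the cloud. To obtain lower bounds for one fixed model, we make the homology do the counting. It will detect how many of $n$ players have arrived, with an error of about $\sqrt n$.

In this section the field is $\F$, the integer $n$ is large and $\ell=\lceil\log n\rceil$. A probability is \emph{negligible} if it decays faster than every power of $n$.

\subsection{Thresholds from sparse matrices}

Consider an $n\times2n$ matrix $T$ with $n$ \emph{player} columns and $n$ ordered \emph{reserve} columns. Give the player columns independent uniform arrival times in $[0,1]$. Let $T(t,j)$ consist of the player columns present at time $t$ and the first $j$ reserve columns. Let $z_1$ be the first basis vector. The next lemma is a first moment estimate of a familiar kind; compare \cite{BKW}.

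\begin{lemma}\label{lem:matrix}
There is such a matrix with nonzero columns and at most $4n\ell^2$ ones for which, outside a negligible event, the following hold for all $t$ and $j$.
\begin{enumerate}
\item[(i)] If $tn+j\ge n+2\ell\sqrt n$, then $\coker T(t,j)=0$ and $\ker T(t,j)\ne0$.
\item[(ii)] If $tn+j\le n-2\ell\sqrt n$, then $\ker T(t,j)=0$ and $z_1\neq0$ in $\coker T(t,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the entries be independently $1$ with probability $\theta=\ell^2/n$. Take $\alpha$ such random vectors of length $\beta$, where $n/2\le\beta\le2n$ and $\alpha\le\beta-\ell^2$. They are linearly dependent with probability at most
\[\sum_{w\ge1}\binom\alpha w\Big(\frac{1+e^{-2\theta w}}2\Big)^\beta.\]
The terms with $w\ge n/\ell$ sum to at most $2^{\alpha-\beta}(1+n^{-2})^{2n}\le2^{1-\ell^2}$. For the others use $(1+e^{-2y})/2\le e^{-\min(y,1)/2}$. A term with $w\le n/\ell^2$ is at most $(2ne^{-\ell^2/4})^w$. A term with $n/\ell^2<w<n/\ell$ is at most $(2e\ell)^{n/\ell}e^{-n/4}$. So the sum is negligible.

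Consider the matrix formed by the first $i$ arrivals and the first $j$ reserves. If $i+j\ge n+\ell^2$, apply the estimate to its rows. If $i+j\le n-1-\ell^2$, apply it to its columns with their first entries deleted. Take a union bound over $i$ and $j$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the number of arrivals is within $\ell\sqrt n$ of $tn$ for all $t$, except with probability $2e^{-2\ell^2}$. This gives (i) and (ii) for the random matrix.

With probability at least $1/3$ the matrix has no zero column and at most $4n\ell^2$ ones. Averaging over such matrices yields a fixed one.
\end{proof}

\subsection{Matrices as homology}

The homology of a graph will mean that of its clique complex. When the vertices are partitioned into cliques, a \emph{cross edge} is an edge between two different parts. Adding a vertex with no cross edge to a nonempty part does not change the homology.

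\begin{lemma}\label{lem:graph}
Let $T$ be a matrix with $r$ rows, $w$ ones and no zero column. There is a graph $\Gamma$ on $O(r+w)$ vertices, partitioned into three cliques, with one \emph{switch} vertex in the first clique for each column, such that the following holds. For every set $J$ of columns, the graph $\Gamma_J$ obtained by deleting the other switches is connected, and
\[H_1(\Gamma_J)\cong\coker T_J,\qquad H_2(\Gamma_J)\cong\ker T_J,\]
where $T_J$ is the submatrix with columns $J$. The class $z_1$ is represented by a fixed $4$-cycle $Q$ that avoids the switches and has exactly two cross edges, which are disjoint.
\end{lemma}

\begin{proof}
We first rewrite $T$ as a system in which each variable has a type in $\mathbb Z/3$, and each equation reads $u_0+u_1+u_2=0$ with $u_i$ of type $i$. Start with variables $z_1,\dots,z_r,o_0$ of type $0$ and $o_1$ of type $1$. A \emph{definition} introduces a new variable as the sum of two earlier variables of the other two types. Define $o_2=o_0+o_1$. Modulo $o_0$ and $o_1$, adding a suitable $o_i$ changes the type of a variable and preserves its value. So $O(w)$ definitions produce, for each column $c$, a variable $y_c$ of type $0$ with value $\sum_iT_{ic}z_i$. Add the equation $y_c+o_1+o_2=0$ for each $c\in J$. Eliminating the defined variables shows that
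\begin{equation}\label{eq:system}
\F^{\,\text{equations}}\longrightarrow\F^{\,\text{variables}}/\langle o_0,o_1\rangle
\end{equation}
has the same kernel and cokernel as $T_J$.

Now take cliques $P_0,P_1,P_2$. A variable $u$ of type $i$ contributes an edge $u^-u^+$, with $u^-\in P_i$ and $u^+\in P_{i+1}$. An equation $e$ in $u_0,u_1,u_2$ contributes a triangle $e_0e_1e_2$ with $e_i\in P_i$, and the three edges $e_iu_i^+$. All these vertices are distinct. The switch of a column is the vertex $e_0$ of its equation.

In $\Gamma_J$, the edges between $P_i$ and $P_{i+1}$ form a forest with one tree for each variable of type $i$. The only simplices that meet all three cliques are the triangles of the retained equations.

Consider chains relative to $P=P_0\sqcup P_1\sqcup P_2$. The simplices that meet exactly two cliques span a subcomplex, with one direct summand for each tree. Each summand has homology $\F$, in degree $1$, generated by any edge of the tree. This is clear for a single edge. In a larger tree, let $x$ be a leaf with neighbor $y$. The simplices containing $x$ are the sets $\{x,y\}\cup\tau$, where $\tau$ is any set of other neighbors of $y$ in the tree. They span an acyclic quotient complex, so $x$ can be removed.

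Hence $H_*(\Gamma_J,P)$ is the homology of $\F^{\,\text{equations}}\to\F^{\,\text{variables}}$, placed in degrees $2$ and $1$. In the long exact sequence of the pair, $o_0$ and $o_1$ map to a basis of the reduced group $H_0(P)$. So $\Gamma_J$ is connected, and its groups $H_2$ and $H_1$ are the kernel and cokernel of \eqref{eq:system}. Take $Q=z_1^-z_1^+o_0^+o_0^-$.
\end{proof}

\subsection{Graphs as standard clouds}\label{sec:cloud}

Let $G$ be a graph on $O(n\ell^2)$ vertices, partitioned into at most eight cliques. Suppose that $G$ has two disjoint sets $A$ and $B$ of $n$ \emph{player} vertices each, and at most four other vertices marked as \emph{special}. Put
\[N_0=n\ell^8,\qquad h=\tfrac12N_0^{-1/d}.\]

\paragraph{The metric.} Pad the nonspecial vertices of each clique to $N_0$ points, using dummy vertices with no cross edges. Number them $0,\dots,N_0-1$. Put $\rho(i,j)=2^{-l/d}$, where $2^l$ is the largest power of $2$ dividing $i-j$. These distances lie in $[2h,1]$. A special vertex is at distance $1$ from the rest of its clique. Each clique is now an ultrametric space.

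Distances between different cliques may be chosen freely in $[3-h,3+h]$, and between special vertices they may also be $5/2$. To check the triangle inequality, let $x\neq y$ share a clique and let $z$ lie outside it. Then $|\rho(x,z)-\rho(y,z)|$ is at most $2h$ if neither $x$ nor $y$ is special, and at most $1$ otherwise. In both cases it is at most $\rho(x,y)$. The other cases are immediate.

Pairs that are not adjacent in $G$ always get distance $3+h$. Below scale $5/2$ every Vietoris--Rips complex is a disjoint union of simplices, and from scale $3+h$ on it is a simplex.

\paragraph{The measure.} List each player and dummy once, each special vertex $N_0$ times, and each other vertex $\ell^6$ times. Then $N=O(N_0)$. A ball of radius $r\le1$ about a nonspecial point contains a residue class modulo some $2^l<2r^{-d}$. So every ball of radius $r\le 1$ contains at least $N_0r^d/4$ entries of the list. The diameter is at most $4$, so the cloud is $(a,d)$-standard with $a$ independent of $n$.

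\paragraph{Higher degrees.} We may add two points, each listed $N_0$ times, at distance $4$ from each other and $2$ from all other points. When both are present, they suspend the complex at scales in $[2,4)$. This moves each diagram of positive degree up by one degree. A fixed number of such steps changes only the constant $a$.

\paragraph{Early and late credit.} Give the $N$ entries independent uniform arrival times, and let $S_t$ be the coalition at time $t$. Then $\sum_{i\in A}\varphi_i$ is the expected sum of the jumps of $v(S_t)$ at the arrivals of $A$. Call the part before $t_0=\ell^{-4}$ the \emph{early credit} of $A$, and the rest its \emph{late credit}.

If a game $w$ satisfies $|w|\le\eps$, the early credit of $A$ in $w$ has absolute value
\begin{equation}\label{eq:early}
\left|\int_0^{t_0}\frac{\Cov(w(S_t),|S_t\cap A|)}{t(1-t)}\,dt\right|\le\int_0^{t_0}\frac{\eps\sqrt n}{\sqrt{t(1-t)}}\,dt\le\frac{3\eps\sqrt n}{\ell^2}.
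\end{equation}
The first integrand is $\sum_{i\in A}\E[w(S_t\cup\{i\})-w(S_t\setminus\{i\})]$, as in Owen's formula \cite{Owe}.

Below, $A$ and $B$ will be the player switches of two copies of $T$. Let the \emph{good event} be that the conclusions of Lemma~\ref{lem:matrix} hold for both copies, and that all points other than players and dummies are present at time $t_0$. Each such point is missing with probability at most $e^{-\ell^2}$. So the complement of the good event is negligible, and it contributes $o(h)$ to the late credit.

\subsection{The exponent is optimal}

\begin{theorem}\label{thm:sharp}
Let $d>0$ and $p\ge1$, and let $f=(\lambda(1,2.8)-0.1)_+$ in degree $p$. For some $a>0$ there are pairs of $\eps$-close $(a,d)$-standard clouds, with $\eps\to0$, such that
\[\sum_i|\varphi_i-\varphi'_i|\ge c\big(\eps^2/\log^{10}(1/\eps)\big)^{1/(d+2)}.\]
\end{theorem}

Two teams will race to fill one loop. As in the glove market \cite{SS}, a small advantage decides which team receives the credit.

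\begin{proof}
We describe the clouds for $p=1$; for larger $p$, suspend them $p-1$ times. Take two copies of the matrix of Lemma~\ref{lem:matrix}, on sets of rows that share only the first row. Apply Lemma~\ref{lem:graph} to the combined matrix. Let $A$ and $B$ be the switches of the player columns of the two copies, and mark the vertices of $Q$ as special.

Give the two cross edges of $Q$ length $5/2$. In each copy, give the cross edges at the $j$-th reserve switch length $3-h+hj/n$. Give all other cross edges length $3-h$. Let $\eps=5h\ell/\sqrt n$. The cloud $X$ is obtained by adding $\eps$ to the lengths at the reserve switches of the second copy. The cloud $X'$ is obtained by doing so in the first copy instead. The two clouds are $\eps$-close.

Work on the good event, with $t\ge t_0$. At scales in $[5/2,3-h)$ the group $H_1$ is one-dimensional and generated by $Q$. So there is one bar $[5/2,D)$, and all other bars are born after $2.8$. Here $D$ is the first scale at which $z_1$ lies in the span of the columns whose switches are present with their cross edges. The two copies share only the first row, so this happens exactly when $z_1$ lies in the span within one copy.

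Let $J_A(t)$ be the least $j$ for which $z_1$ lies in the column span of $T(t,j)$ in the first copy. Define $J_B(t)$ likewise. Since $t_0n\ge2\ell\sqrt n$, both exist. By Lemma~\ref{lem:matrix}, both are within $2\ell\sqrt n+1$ of $(1-t)n$. Hence $h|J_A(t)-J_B(t)|/n\le\eps$, and
\[D=3-h+hJ_A(t)/n\ \text{ in }X,\qquad D=3-h+hJ_B(t)/n\ \text{ in }X'.\]
In both clouds $f(S_t)=D-2.9$.

Only arrivals of $A$ change $J_A$, and they do not change $J_B$. So the late credit of $A$ is $-h+o(h)$ in $X$ and $o(h)$ in $X'$. The two games differ by at most $\eps$ on every coalition. By \eqref{eq:early}, the early credits differ by at most $15h/\ell$. Therefore $\sum_i|\varphi_i-\varphi'_i|\ge h/2$. Finally, $\eps=5\ell^5h(2h)^{d/2}$ and $\ell\le C\log(1/\eps)$.
\end{proof}

\subsection{Short bars can produce unbounded credit}

\begin{theorem}\label{thm:fail}
Let $d>0$ and $p\ge6$, and let $f=\lambda(1,3)$ in degree $p$. For some $a>0$ there are pairs of $\eps$-close $(a,d)$-standard clouds, with $\eps\to0$, such that every $\varphi'_i$ is zero and
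\[\sum_i|\varphi_i|\ge c\,\eps^{1-d/2}/\log^5(1/\eps).\]
\end{theorem}

\begin{proof}
We describe the clouds for $p=6$; for larger $p$, suspend them $p-6$ times. Put
\[\omega=3\ell/\sqrt n,\qquad s=\lfloor1/(12\omega)\rfloor,\qquad \tau_i=\tfrac14+3\omega i\quad(1\le i\le2s).\]
The \emph{windows} $[\tau_i-\omega,\tau_i+\omega]$ are disjoint and lie in $(t_0,1)$.

Let $\Gamma^A_0$ and $\Gamma^B_0$ be disjoint copies of the graph of Lemma~\ref{lem:graph} for the matrix of Lemma~\ref{lem:matrix}, with player switches $A$ and $B$. For $1\le j\le s$, obtain $\Gamma^A_j$ by deleting all but the first $\lfloor(1-\tau_{2j-1})n\rfloor$ reserve switches. Obtain $\Gamma^B_j$ in the same way from $\tau_{2j}$.

Let $G$ consist of the join $\Gamma^A_0*\Gamma^B_0$ and two more cliques $\{c_0,\dots,c_s\}$ and $\{c'_0,\dots,c'_s\}$. For $0\le j\le s$, connect $c_j$ and $c'_j$ to each other and to all vertices of $\Gamma^A_j*\Gamma^B_j$. There are eight cliques and no special vertices.

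Give all cross edges length $3-h$ in $X$ and $3+h$ in $X'$. The clouds are $\eps$-close for $\eps=2h$. No coalition in $X'$ has homology in degree $p$, so its game is zero. By \eqref{eq:stab}, the game of $X$ then satisfies $|v|\le\eps$.

Work in $X$ on the good event, with $t\ge t_0$, and restrict all graphs to the vertices present at time $t$. Every bar of degree $p$ equals $[3-h,3+h)$. So $v(S_t)=h$ if $H_6(G)\neq0$, and $v(S_t)=0$ otherwise.

Remove the edges $c_jc'_j$ for $j\ge1$. Then every neighbor of $c_j$ is equal or adjacent to $c_0$, and likewise for $c'_j$ and $c'_0$. Deleting these vertices preserves the homotopy type and leaves a cone. No simplex of $G$ contains two of the removed edges, and the link of $c_jc'_j$ is $\Gamma^A_j*\Gamma^B_j$. Both factors are connected, so the K\"unneth formula for joins gives
\[H_6(G)\cong\bigoplus_{j=1}^sH_4(\Gamma^A_j*\Gamma^B_j)\cong\bigoplus_{j=1}^s\Big(H_2(\Gamma^A_j)\otimes H_1(\Gamma^B_j)\ \oplus\ H_1(\Gamma^A_j)\otimes H_2(\Gamma^B_j)\Big).\]

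By Lemmas~\ref{lem:matrix} and~\ref{lem:graph}, each factor has $H_1\ne0$ and $H_2=0$ before its window. It has $H_1=0$ and $H_2\ne0$ after its window. So the $j$-th summand vanishes before the window of $\tau_{2j-1}$ and after that of $\tau_{2j}$, and it is nonzero between the two. In particular $v(S_t)$ does not jump outside the windows.

In the window of $\tau_{2j-1}$ we have $v(S_t)=h\mathbf 1\{H_2(\Gamma^A_j)\ne0\}$. This passes from $0$ to $h$ and depends only on the arrivals of $A$. In the window of $\tau_{2j}$ we have $v(S_t)=h\mathbf 1\{H_1(\Gamma^B_j)\ne0\}$, which depends only on the arrivals of $B$.

The late credit of $A$ is therefore $hs+o(h)$, where $s\ge\sqrt n/(40\ell)$. By \eqref{eq:early}, its early credit is at most $6h\sqrt n/\ell^2$ in absolute value. Hence
\[\sum_{i\in A}\varphi_i\ge c\,h\sqrt n/\ell\ge c\,\eps^{1-d/2}/\ell^5.\qedhere\]
\end{proof}

For $d<2$ this matches Proposition~\ref{prop:low} up to logarithms. For $d>2$ the credit of $A$ tends to infinity, although the value of every coalition tends to zero.

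\section{Discussion}\label{sec:disc}

For admissible models on standard data, the Shapley value of the point cloud game has the three properties requested in \cite{Mil}. It is fair by construction, stable by Theorems~\ref{thm:stab} and~\ref{thm:limit}, and computable to any accuracy by Theorem~\ref{thm:alg}. Since fairness leaves no freedom in this game, the lower bounds of Section~\ref{sec:lower} apply to every fair rule for it. Our constants involve powers of covering numbers, and we have not tried to optimize them. We close with three questions.

\begin{enumerate}
\item Are landscape coordinates stable without a cutoff in degrees $2$ to $5$? They are in degrees $0$ and $1$, and for $d>2$ they are not in degrees $6$ and above. The borderline case $d=2$ is open in every degree $p\ge2$.
\item Can the exponent $2/(d+2)$ be improved for alpha filtrations in a fixed Euclidean space? Our examples choose the distances between cliques freely, which is impossible there.
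\item A single outlier makes the constant $a$ small. Is there a similar theory, without a lower bound on the mass of balls, for filtrations designed to resist outliers?
\end{enumerate}

\end{document}
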